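# Iterative Projections for Phase Retrieval: Four Moments Determine the Dynamics in the Large Systems Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—For Gaussian measurements, Li, Gu and Lu described the online projection (Kaczmarz) algorithm for phase retrieval by two ordinary differential equations (ODEs). We prove that, for a typical real signal and noiseless data, this description holds for every isotropic law of the measurement direction whose quadratic forms have variance within a constant factor of the Gaussian value. The class contains every law on the sphere with the same first four moments as the uniform law, and explicit sets of $N^2$ sign vectors in dimension $N$. The agreement persists through the escape from an uninformative start. From a uniformly random initial direction, the algorithm reaches correlation $1/2$ after $\frac{\pi}{8-2\pi}N\log N+O(N)$ independently drawn measurements. It follows the Gaussian ODEs through this transition and then converges linearly to the signal, up to sign. Three matching moments do not suffice, and the result is false for worst-case signals.**

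## I. Introduction

In real *phase retrieval*, one observes

$$y_k=|\langle a_k,x^*\rangle|,\qquad k=0,1,2,\ldots,$$

for known vectors $a_k\in\mathbb R^N$, and seeks the signal $x^*\in\mathbb R^N$ up to sign. The problem models instruments that record only intensities. Their measurement vectors usually come from a structured list, whereas the sharpest theory assumes Gaussian vectors.

One of the simplest algorithms projects the current estimate onto the solution set of one equation at a time [1], [2]. Li, Gu and Lu [1] showed that, for a Gaussian stream, two order parameters of the estimate form a Markov chain, and they derived its ODE limit. Local linear convergence was proved in [3], [4]. Tan and Vershynin [5] later showed that $O(N\log N)$ steps suffice without a warm start; see [6] for related results on online gradient methods. The analyses of the global dynamics in [1] and [5] rest on rotational invariance.

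Several lines of work go beyond Gaussian measurements. Universality of gradient dynamics has been studied for data built from independent coordinates [7], [8]. For subsampled Hadamard measurements and a random signal, it is known for a bounded number of iterations of linearized message passing [9]. Among convex methods, PhaseLift succeeds with complex projective 4-designs, which match eight moments [10]. With 2-designs, which match four, some signals require order $N^2$ measurements [11]. Kimmel and Liu [12] showed that a variant of PhaseLift nevertheless recovers most signals approximately from $N\operatorname{polylog}N$ such measurements.

We show that, for a typical signal and a randomly oriented start, a single fourth-moment inequality makes the projection algorithm behave as it does on Gaussian data (Theorem 1). It has the same ODE limit, it has the same escape time from an uninformative start up to $O(N)$ steps, and it converges to the exact solution. The coordinates of a measurement vector may be strongly dependent, and its projections need not have bounded moments of any order above four. We know of no earlier result of this kind under such an assumption.

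There are three obstacles. The order parameters are no longer Markov. The update is discontinuous, so nearby trajectories need not stay close. Finally, a random start has correlation of order $N^{-1/2}$ with the signal, so a drift error slightly larger than $N^{-1/2}$ could trap it. Our main tool is a closed system of scalar, vector and matrix Berry–Esseen estimates along the trajectory.

Section II describes the algorithm and the measurement model. Section III states and proves the theorem. We treat only real, noiseless measurements that are drawn independently. For a finite list of vectors, this means sampling with replacement.

## II. Iterative Projections with Non-Gaussian Measurements

The algorithm depends only on the direction of each measurement vector, so we normalize $|a_k|^2=N$. With $u_k=\langle a_k,x^*\rangle$ and $v_k=\langle a_k,x_k\rangle$, the iteration is

$$x_{k+1}=x_k+\frac{r_k}{N}a_k,\qquad r_k=|u_k|\operatorname{sgn}(v_k)-v_k. \tag{1}$$

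Ties $v_k=0$ are broken by a fair coin. The vectors $a_k$ are independent of each other and of $(x^*,x_0)$, and have a common law $\mu$ on the sphere of radius $\sqrt N$. We assume that

$$\mathbb E_\mu\,aa^T=I,\qquad \operatorname{Var}_\mu(a^TZa)\le L\|Z\|_F^2\quad\text{for all symmetric }Z, \tag{2}$$

where $L$ does not depend on $N$. This is the second-order correlation condition of Bobkov, Chistyakov and Götze [13].

*Example 1:* The uniform law $\mu^\circ$ on the sphere, which is the Gaussian model of [1], satisfies (2) with $L=2$. So does every law on the sphere with the same moments up to order four.

*Example 2:* Let $N=2^m$ and index the coordinates by $t\in\mathbb F_{2^m}$. Put $a(t)=(-1)^{\operatorname{Tr}(\alpha t+\beta t^3)}$, with $\alpha,\beta$ independent and uniform in the field. These $N^2$ vectors are the rows of a Hadamard matrix multiplied by $N$ fixed masks. If four distinct field elements sum to zero, their cubes sum to $(t_1+t_2)(t_1+t_3)(t_2+t_3)\ne0$. Hence $\operatorname{Var}(a^TZa)=2\sum_{s\ne t}Z_{st}^2$, and (2) holds with $L=2$.

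*Remark 1:* In Example 2, all coordinate vectors produce identical data. No theorem under (2) can therefore cover every signal. Matching three moments is not enough even for typical signals: if $\mu$ is uniform on $\{\pm\sqrt Ne_i\}$, the data carry no information about the signs of the coordinates.

Multiplying each $a_k$ by an independent sign changes neither (2) nor the law of the iterates. From now on, $\mu$ is symmetric and $\operatorname{sgn}(0)=1$, which implements the fair coin.

## III. Dynamics in the Large Systems Limit

### A. Order Parameters and the Main Theorem

By homogeneity, take $|x^*|=1$. As in [1], let

$$b_k=|x_k|^2,\qquad c_k=\langle x_k,x^*\rangle,\qquad d_k=\min_\pm|x_k\pm x^*|^2=1+b_k-2|c_k|.$$

For every measurement law,

$$b_{k+1}=b_k+\frac{u_k^2-v_k^2}{N},\qquad c_{k+1}=c_k+\frac{r_ku_k}{N}. \tag{3}$$

The ODEs of [1] can be written as

$$\dot b=1-b,\qquad \dot c=G(b,c):=g(c/\sqrt b)-c, \tag{4}$$

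where $g(s)=\frac2\pi\big(\arcsin s+s\sqrt{1-s^2}\big)$. The fixed point $(1,0)$ is unstable, with exponent $\kappa=4/\pi-1$.

Let $(x^*,z)$ be a uniformly random orthonormal pair, and let $x_0=c_0x^*+\sqrt{b_0-c_0^2}\,z$, with $(b_0,c_0)$ independent of the pair.

***Theorem 1:*** *Fix $L$ and $b_0>0$, and for each $N$ let $\mu$ be any law satisfying (2). As $N\to\infty$, the following hold.*

*(i) Suppose $c_0$ is fixed and $0<c_0^2<b_0$. Let $(b(t),c(t))$ solve (4) from $(b_0,c_0)$. Then, in probability,*

$$\sup_{t\ge0}\Big(|b_{\lfloor tN\rfloor}-b(t)|+|c_{\lfloor tN\rfloor}-c(t)|\Big)\to0.$$

*(ii) Suppose $x_0$ is independent of $x^*$ and uniform on the sphere of radius $\sqrt{b_0}$. Then $k^*=\min\{k:|c_k|\ge1/2\}$ satisfies*

$$k^*=\frac{\pi}{8-2\pi}\,N\log N+O_P(N).$$

*Let $\bar c$ solve $\dot c=G(1,c)$ with $\bar c(0)=1/2$. For every $t_1>0$, in probability,*

$$\sup_{t\ge-t_1}\Big(|b_{k^*+\lfloor tN\rfloor}-1|+\big||c_{k^*+\lfloor tN\rfloor}|-\bar c(t)\big|\Big)\to0.$$

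*(iii) In both cases, with $k^*=0$ in case (i), and for every $\epsilon\in(0,1)$,*

$$\sup_{k\ge0}e^{(1-\epsilon)k/N}d_{k^*+k}=O_P(1).$$

*In particular, $x_k$ converges to $x^*$ or $-x^*$ with probability tending to one.*

The rest of this section proves the theorem. We write "w.h.p." for probability tending to one, and $\mathbb E_k$ for expectation given everything before $a_k$ is drawn. Constants $C$ may depend on $L$, $b_0$ and a parameter $\delta$ introduced below.

We use the following consequence of the matrix Freedman inequality [14]. Consider a martingale that starts at zero and has at most $N$ rows and $N$ columns. Suppose its increments have norm at most $B$, and its row and column predictable quadratic variations have norm at most $V$. Then, with probability $1-N^{-\omega(1)}$, its norm never exceeds

$$(\sqrt V+B)\log^2N. \tag{5}$$

### B. Distance from the Gaussian Model

Put $\nu=\mu-\mu^\circ$ and $\bar\mu=\mu+\mu^\circ$, and let $\|\cdot\|_q$ be the $L^q(\bar\mu)$ norm. The letter $a$ denotes an integration variable, and $u=\langle a,x^*\rangle$. Condition (2) and duality give, for traceless symmetric $Z$,

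$$\|\langle a,p\rangle\|_4\le C|p|,\qquad \|a^TZa\|_2\le C\|Z\|_F,\qquad \Big\|\int f\,(aa^T-I)\,d\mu\Big\|_F\le C\|f\|_2. \tag{6}$$

The last bound also holds for $\mu^\circ$.

Define the tensors $D_j(f)=\int f\,a^{\otimes j}d\nu$, and let $|D_j(f)|$ be their norms as multilinear forms. Note that $D_j(1)=0$ for $j\le2$. By Hölder's inequality,

$$|D_j(f)|\le C\|f\|_{4/(4-j)},\qquad 0\le j\le3. \tag{7}$$

For $j\le2$, contract $D_{j+1}(f)$ with each vector $e$ of an orthonormal basis. This gives scalars, column vectors or matrices $B_e$. Let $V_j(f)$ be the larger of $\|\sum_eB_eB_e^T\|$ and $\|\sum_eB_e^TB_e\|$. Then

$$V_0(f)=|D_1(f)|^2,\qquad V_j(f)\le C\big(N|D_{j-1}(f)|^2+\|f\|_\infty^2\big), \tag{8}$$

where $D_{-1}=0$. For $j=0$ this follows from (7). For $j=1$, (6) gives $\|D_2(f)\|_F^2\le2N|D_0(f)|^2+C\|f\|_2^2$. For $j=2$, apply that same bound to $f\langle a,h\rangle$ for each unit vector $h$.

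Let $\Psi=\{1,|u|,u|u|,|u|^3\}$. For $j=0,1,2$, define

$$K_j(x)=\sup\big\{|D_j(\psi\,\mathbf 1\{\langle a,p\rangle\ge t\})|:\ \psi\in\Psi,\ p\in\operatorname{span}(x^*,x),\ t\in\mathbb R\big\}.$$

A function $\chi$ of bounded variation is a superposition of steps, so for such $\psi$ and $p$,

$$|D_j(\psi\,\chi(\langle a,p\rangle))|\le\big(\sup|\chi|+\operatorname{TV}(\chi)\big)K_j(x). \tag{9}$$

We have $\mathbb E\int(e^{u^2/4}+e^{\langle a,z\rangle^2/4})\,d\bar\mu\le C$. Hence, w.h.p., the set where $|u|$ or $|\langle a,z\rangle|$ exceeds $\log N$ has $\bar\mu$-measure $N^{-\omega(1)}$. All our integrands are bounded by powers of $N$. We may therefore clip the weights $\psi$ at $\pm\log^3N$, and we omit the negligible errors this causes.

Let $\Phi$ be the standard normal distribution function. For a width $\varrho\in[1/N,1]$, define $K_j^\varrho$ like $K_j$, with $|p|=1$ and with $\Phi((\langle a,p\rangle-t)/\varrho)$ in place of the indicator. Up to negligible errors, only $|t|\le2\sqrt N$ matters. We have

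$$K_j\le K_j^\varrho+(\log N)^C(\varrho+K_0^\varrho)^{1-j/4}. \tag{10}$$

Indeed, the step and its smoothing differ by $N^{-\omega(1)}$ outside the strip $|\langle a,p\rangle-t|\le\varrho\log N$. Dominating the strip by a multiple of a difference of two smoothed steps bounds its $\bar\mu$-measure by $C(\varrho\log N+K_0^\varrho)$. Now apply (7).

That most projections of a high-dimensional law are nearly Gaussian is classical [15]. Under (2), the one-dimensional rate $N^{-1}\log N$ is due to [13]. We need the following planar, tensor-valued form.

***Lemma 1:*** *W.h.p., $K_0(x_0)\le N^{-1}(\log N)^C$ and $K_1(x_0),K_2(x_0)\le N^{-1/2}(\log N)^C$.*

*Proof:* Let $B^1,B^2$ be independent Brownian motions in $\mathbb R^N$ with covariance $I/N$ per unit time. For $f:\mathbb R^2\to\mathbb R$, put

$$F_j(f,s)=D_j\big(f(\langle a,B^1_s\rangle,\langle a,B^2_s\rangle)\big).$$

Let $\ell=\lceil\log^2N\rceil$ and $[X]=(\mathbb E|X|^{2\ell})^{1/(2\ell)}$. Suppose that $|f|\le A$ and that $f$ is $A\Lambda$-Lipschitz, with $\Lambda\ge2$. We claim that, for $s\le1$ and $j\le2$,

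$$[F_j(f,s)]^2\le A^2N^{-1}(C\ell\log\Lambda)^{j+1}. \tag{11}$$

Let $f_r$ be the Gaussian smoothing of $f$ with variance $r$. Since $|a|^2=N$, the process $t\mapsto F_j(f_{s-t},t)$ is a martingale, and it starts at zero. Apply Itô's formula to the trace of the $2\ell$-th power of its symmetric dilation $M$. Use Hölder's inequality and the bound $\operatorname{tr}(M^iBM^{2\ell-2-i}B)\le\operatorname{tr}(M^{2\ell-2}B^2)$ for symmetric $B$. This gives

$$[F_j(f,s)]^2\le\frac{C\ell}{N}\sum_{i=1}^2\int_0^s\big[V_j(\partial_if_{s-t})^{1/2}\big]^2dt,$$

where $V_j$ is evaluated at $(B^1_t,B^2_t)$.

The function $\partial_if_r$ is bounded by $A_r=CA\min(\Lambda,r^{-1/2})$ and is $2A_rr^{-1/2}$-Lipschitz. Also $\int_0^1A_r^2\log^j(2r^{-1/2})\,dr\le CA^2\log^{j+1}\Lambda$. Thus (8) proves (11) by induction on $j$. Returning to $j=0$ with $V_0=|D_1|^2$ improves that case to $A^2N^{-2}(C\ell\log\Lambda)^3$.

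Apply these estimates to the clipped weights times smoothed steps of width $1/N$. Markov's inequality and a grid of polynomial size make them uniform in $p$ and $t$. Obtain $(x^*,z)$ by orthonormalizing $(B_1^1,B_1^2)$. The weights are homogeneous and $|B^1_1|\to1$, so (10) finishes the proof. ∎

### C. Persistence of Gaussian Marginals

The iterates depend on the measurements, so they could move toward the exceptional directions of $\mu$. We show that they do not. Set

$$T=3\log N,\qquad \eta=N^{-3/8},\qquad R=N^{\epsilon_0}.$$

Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le R^AY$ for large $N$ with an absolute exponent $A$. Only finitely many such exponents occur, and $\epsilon_0>0$ is a constant chosen small in terms of them.

For the analysis, we run a modified algorithm in which $r_k$ is replaced by zero when $|u_k|+|v_k|>R$. At step $k$, write $v=\langle a,x_k\rangle$. Fix $\delta>0$, and call $k$ *regular* if:

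- **(R1)** $b_k-c_k^2\ge\delta$ and $|b_k-b(k/N)|\le N^{-2/5}$, where $b(t)=1+(b_0-1)e^{-t}$;
- **(R2)** $K_j(x_k)\le R\eta^{1-j/4}$ for $j=0,1,2$;
- **(R3)** $\bar\mu(|u|+|v|>R)\le1/(NR^3)$.

Let $n^*$ be the first index that is irregular or at least $NT$.

***Proposition 1:*** *W.h.p., the modified and original algorithms agree through time $n^*$, and either $n^*\ge NT$ or $b_{n^*}-c_{n^*}^2<\delta$.*

*Remark 2:* The proof uses Lindeberg's smoothing method, as in the martingale central limit theorem [16]. As in Zvonkin's method [17], the noise regularizes the discontinuous drift. The non-Gaussian part of the drift has size $K_1$. Up to small losses, it contributes $K_1^2$, $K_1K_2$ and $K_1$ to $K_0$, $K_1$ and $K_2$, respectively. No discrepancy feeds back into itself linearly, which is why the estimates survive for logarithmic time.

*Proof:* By (R3), the two algorithms disagree before time $n^*$ with probability $O(T/R^3)$. In (3), the increment of $b_k$ has conditional mean $(1-b_k)/N$ and conditional variance at most $C(1+b_k^2)/N^2$. Doob's inequality therefore gives the second half of (R1) through time $n^*$, w.h.p. It remains to verify (R2) and (R3) at every $n\le n^*$ that satisfies (R1).

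**Step 1: Estimates at a regular index.** Let $p=qx^*+\lambda x_k$ with $|q|,|\lambda|\le C$. Let $\chi$ be $C$-Lipschitz, with $|\chi(0)|\le C$. Clip its argument at $\pm CR$, and use (9), (R3) and (6). This gives

$$|D_j(\psi\,\chi(\langle a,p\rangle))|\prec\eta^{1-j/4},\qquad j=0,1. \tag{12}$$

Functions that are homogeneous of degree two have the same mean under $\mu^\circ$ as under $\mathcal N(0,I)$. Gaussian integration by parts therefore gives

$$m_k:=\int(|u|\operatorname{sgn}v-v)\,a\,d\mu^\circ=\alpha_kx^*-\rho_kx_k,$$

$$\alpha_k=\frac2\pi\arcsin\frac{c_k}{\sqrt{b_k}},\qquad \rho_k=1-\frac{2\sqrt{b_k-c_k^2}}{\pi b_k}.$$

Note that $\langle m_k,x^*\rangle=G(b_k,c_k)$. Define

$$\Delta_k=\mathbb E_k[r_ka_k]-m_k,\qquad e_k=\langle\Delta_k,x^*\rangle,\qquad \sigma_k^2=\mathbb E_kr_k^2.$$

By (R3) and (6), the modification of $r_k$ changes these quantities by $O(N^{-1/2})$. Hence

$$|\Delta_k|\prec\eta^{3/4},\qquad e_k=D_0(u|u|\operatorname{sgn}v)+O(N^{-1/2})\prec\eta. \tag{13}$$

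Likewise, by (12),

$$\sigma_k^2=\int(|u|-|v|)^2d\mu^\circ+O_\prec(\eta)\in[1/C,C]. \tag{14}$$

By (6) and $|a_k|^2=N$,

$$\mathbb E_k[r_k^2a_ka_k^T]=\sigma_k^2I+Z_k,\qquad \operatorname{tr}Z_k=0,\quad\|Z_k\|_F\le C. \tag{15}$$

Finally, $-C\le\rho_k\le1$, and $\rho_k\ge1/4$ once $k\ge CN$. Thus

$$\Lambda_{k,n}:=\prod_{i=k}^{n-1}(1-\rho_i/N)\le Ce^{-(n-k)/(4N)},\qquad k\le n\le n^*. \tag{16}$$

**Step 2: Tails.** Let $W$ be the martingale with increments $(r_ka_k-\mathbb E_kr_ka_k)/N$, stopped at $n^*$. Solving the recursion for $x_n$ and summing by parts with (16) gives

$$|\langle a,x_n\rangle|\le C\big(|u|+|\langle a,z\rangle|\big)+|\langle a,f_n\rangle|+C\max_k|\langle a,W_k\rangle|.$$

Here $f_n=N^{-1}\sum_{k<n}\Lambda_{k+1,n}\Delta_k$ has norm at most $N^{-1/4}$. By (6), $\bar\mu(|\langle a,f_n\rangle|>R/4)\le C/(NR^4)$.

For each $a$, the increments of $\langle a,W\rangle$ have conditional variance at most $C/N$. For $s\ge4$, we have $\mathbb E_k|r_k|^s\le CR^{s-4}$ and $\int|\langle a,a_k\rangle/N|^sd\bar\mu\le C/N^2$. The martingale Rosenthal inequality [18] bounds the $s$-th moment of the maximum by $C_s$ times the sum of two terms: the moment of order $s/2$ of the predictable quadratic variation, and the total of the $s$-th moments of the increments. Hence

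$$\mathbb E\int\max_k|\langle a,W_k\rangle|^sd\bar\mu\le C_s\big(T^{s/2}+TR^{s-4}/N\big).$$

Take $s=4+2/\epsilon_0$ and apply Markov's inequality twice. This proves (R3) for all $n\le n^*$, w.h.p.

**Step 3: A family of test directions.** Given $(q_0,\lambda_0,\tau_0)$, define

$$\lambda_{k+1}=\frac{\lambda_k}{1-\rho_k/N},\qquad q_{k+1}=q_k-\frac{\lambda_{k+1}\alpha_k}{N},\qquad \tau_{k+1}=\tau_k-h_k,$$

where $h_k=\lambda_{k+1}^2\sigma_k^2/N$. These values are known before $a_k$ is drawn. The vector $p_k=q_kx^*+\lambda_kx_k$ satisfies

$$p_{k+1}-p_k=\lambda_{k+1}(r_ka_k-m_k)/N.$$

Call the initial triple *admissible through $n$* if, for all $k\le n$,

$$1/C_1\le q_k^2+\lambda_k^2+\tau_k\le C_1,\qquad \tau_k\ge\eta^2/2.$$

Prescribe $\tau_n=\eta^2$ and any $(q_n,\lambda_n)$ of norm between $1/C$ and $C$. This covers every unit vector in $\operatorname{span}(x^*,x_n)$, as well as $x_n$ itself. Solve the recursion backward. By (16), $|\lambda_k|+|q_k-q_n|\le C|\lambda_n|$ and $\tau_k\le C$. Also $\lambda_n^2\le\lambda_k^2+C\tau_k$, because $|\lambda_{i+1}^2-\lambda_i^2|\le Ch_i$. The resulting triple is therefore admissible, with room to spare, if $C_1$ is large.

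This triple depends on the future, so we round it, together with the threshold $t$, to a deterministic grid of mesh $N^{-20}$. Since $\Lambda_{0,k}^{-1}\le N^4$, rounding changes the later parameters by $O(N^{-15})$, which is negligible. The grid has polynomial size. It thus suffices to treat one grid point with failure probability $N^{-\omega(1)}$. We stop at $n^*$, or just before admissibility fails.

Abbreviate $\lambda=\lambda_{k+1}$, $\tau=\tau_{k+1}$ and $h=h_k$. Since $h\asymp\lambda^2/N\ll\tau$, comparison with integrals gives, for $s\ge1$,

$$\sum_k\frac{\lambda^2}{N\tau^s}\prec\eta^{2-2s},\qquad \sum_k\frac{\lambda^2}{N\sqrt\tau}\le C,\qquad \sum_k\frac{|\lambda|}{N\sqrt\tau}\prec1. \tag{17}$$

The third bound follows from the first by the Cauchy–Schwarz inequality.

**Step 4: Telescoping.** Let $\varphi_\tau(y)=\Phi(y/\sqrt\tau)$. We telescope the sequence $D_j(\psi\,\varphi_{\tau_k}(\langle a,p_k\rangle-t))$. Put

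$$y=\langle a,p_k\rangle-t,\qquad w=\langle a,p_{k+1}-p_k\rangle,\qquad H=(\tau+y^2)^{-1/2}.$$

Then $\varphi_\tau(y+w)-\varphi_{\tau+h}(y)=\varphi_\tau'(y)w+Q$, where

$$|Q|\le C(w^2+h)H^2,\qquad Q=\tfrac12\varphi_\tau''(y)(w^2-h)+O\big((|w|^3+h^{3/2})H^3\big). \tag{18}$$

When $|w|H\le1/2$, this follows from Taylor's formula, the heat equation and $|\varphi_\tau^{(i)}|\le CH^i$. When $|w|H>1/2$, bound each term separately.

Admissibility and (R1) give $|p_k|^2+\tau\ge1/C$. By (R2), $\bar\mu(|y|\le s)\prec s$ for all $s\ge\sqrt\tau$. Consequently,

$$\|H^i\|_q\prec\tau^{-i/2+1/(2q)}\qquad(iq>1). \tag{19}$$

By (6), $\|w\|_4\prec N^{-1/2}$ always, and $\mathbb E_kw^4\prec\lambda^4/N^2$ for every $a$. By (15) and (6),

$$\|\mathbb E_kw^2-h\|_2\le C\lambda^2/N^2. \tag{20}$$

Put $\iota=N^{-1/2}/\eta=N^{-1/8}$. We now bound the conditional means, the sizes and the variances of the increments.

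*Conditional means.* The linear term contributes $(\lambda/N)D_{j+1}(\psi\varphi_\tau')[\Delta_k]$. For $j\le1$, (9) gives $|D_{j+1}(\psi\varphi_\tau')|\prec\tau^{-1/2}\eta^{(3-j)/4}$. For $j=2$, (7) gives the bound $O_\prec(\tau^{-1/2})$. By (13) and (17), the sum is $O_\prec(\eta^{1/4}\eta^{1-j/4})$ in each case.

The quadratic term contributes $O_\prec(1/N)$, by (20). By (7), (17) and (19), the remainder contributes

$$O_\prec\Big(N^{-1/2}\sum_k\frac{\lambda^2}{N}\tau^{-1-j/8}\Big)=O_\prec(\iota\,\eta^{1-j/4}).$$

*Sizes.* Hölder's inequality and (19) give

$$|D_j(\psi\varphi_\tau'w)|\prec N^{-1/2}\|H\|_{4/(3-j)}\prec\iota\,\eta^{(3-j)/4},$$

$$|D_j(\psi Q)|\prec N^{-1}\|H^2\|_{4/(2-j)}\prec\iota^2\eta^{(2-j)/4}.$$

*Variances.* By isotropy, (8), (9) and (17), the centered linear terms have quadratic variation

$$O_\prec\Big(\sum_k\frac{\lambda^2}{N^2}V_j(\psi\varphi_\tau')\Big)=O_\prec\big((\eta^{1/4}\eta^{1-j/4})^2+N^{-1}\big).$$

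For the $Q$ terms with $j=1,2$, we have

$$\mathbb E_k|D_j(\psi Q)|^2\prec\mathbb E_k\|Q\|_2^2\prec\lambda^4N^{-2}\tau^{-3/2}.$$

These bounds sum to $O_\prec(\iota^2\eta)$.

For $j=0$, let $S=\int H^2aa^Td\bar\mu$. This matrix is positive semidefinite, and $\operatorname{tr}S\prec N\tau^{-1/2}$. By (18), $|D_0(\psi Q)|\prec\lambda^2N^{-2}(a_k^TSa_k+\operatorname{tr}S)$. By (2), $\mathbb E_k(a_k^TSa_k)^2\le C(\operatorname{tr}S)^2$. These variances therefore sum to $O_\prec(1/N)$.

Now apply (5), noting that $\iota\eta^{-1/4}=N^{-1/32}$. The total change in the telescoped sequence is $O_\prec(N^{-1/32}\eta^{1-j/4})$. By (9), its initial value has norm at most $2K_j(x_0)$, which Lemma 1 controls. Hence $K_j^\eta(x_n)\le\eta^{1-j/4}$. By (10),

$$K_j(x_n)\le(\log N)^C\eta^{1-j/4}\le R\eta^{1-j/4},$$

which is (R2). ∎

### D. The Drift at Small Correlation

The bound $e_k\prec N^{-3/8}$ in (13) is enough for the ODE limit. It is too weak when $c_k$ has order $N^{-1/2}$. Averaging over time gives the correct order, with no logarithmic loss.

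***Proposition 2:*** *For $k<n^*$ one can write $e_k=e_k'+O(N^{-1/3}|c_k|)$, with $e_k'$ known before $a_k$ is drawn, such that w.h.p.*

$$\Big|\sum_{i=k}^{l-1}e_i'\Big|\le C\sqrt N\qquad\text{for all }k\le l\le\min(k+N,n^*). \tag{21}$$

*Proof:* Call the intervals in (21) *windows*. Put $\psi=u|u|$, $F(y)=y|y|/2$ and $J_k=D_0(\psi F(\langle a,x_k\rangle))$. Since $F''=\operatorname{sgn}$, the error $e_k$ will appear in the drift of $J_k$. At regular indices, (9) and (R2) give

$$\|u\|_8\le C,\qquad \mathbb E_k|r_k|^{28}\le C. \tag{22}$$

**Step 1: W.h.p., $|J_n|\le CN^{-1/2}$ for all $n\le n^*$.** Repeat the telescoping above with $p_n=x_n$ and $t=0$. This time, let $\varphi_\tau$ be the Gaussian smoothing of $F$ with variance $\tau$. The terminal smoothing error is $O(\eta^2)$. The initial term is $O_\prec(1/N)$, by Lemma 1 and (9), after clipping the argument at $\pm C\log N$.

Here $\varphi_\tau''$ is monotone and bounded by one, and $|\varphi_\tau'''|\le\tau^{-1/2}$. So (12) and (9) give

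$$|D_1(\psi\varphi_\tau')|\prec\eta^{3/4},\qquad |D_2(\psi\varphi_\tau'')|\prec\eta^{1/2}.$$

The conditional means of the linear terms sum to $O_\prec(\eta^{3/2})=o(N^{-1/2})$. Those of the terms $\frac12\varphi_\tau''(w^2-h)$ sum to $O_\prec(1/N)$, by (20). The centered linear increments have size $O_\prec(\eta^{3/4}N^{-1/2})$ and variance $O_\prec(\eta^{3/2}N^{-2})$. The centered quadratic increments have size $O_\prec(\eta^{1/2}/N)$. By (5), both martingales are $o(N^{-1/2})$.

By (22) and (6), the remainder at step $k$ is at most

$$C\tau^{-1/2}\int u^2(|w|^3+h^{3/2})\,d\bar\mu\le\frac{C}{\sqrt N}\cdot\frac{\lambda^2}{N\sqrt\tau}\,(1+|r_k|^3).$$

By the second bound in (17), the conditional means of the right side sum to at most $CN^{-1/2}$. By (5), its fluctuations are $O_\prec(1/N)$. This proves the claim.

**Step 2: Sign changes.** Now let $w=r_k\langle a,a_k\rangle/N$ be the increment of $v$, and put

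$$X_k=\int u^2w^2\,\mathbf 1\{|v|\le|w|\}\,d\bar\mu.$$

We show that $\sum X_k\le CN^{-1/2}$ on every window, w.h.p. By (22), (6) and Hölder's inequality, $\mathbb E_k|w|^{7/2}\le CN^{-7/4}$ for every $a$. With $\chi(y)=(1+\sqrt N|y|)^{-3/2}$, it follows that

$$\mathbb E_kX_k\le\frac CN\int u^2\chi(v)\,d\bar\mu. \tag{23}$$

We bound the right side by a discrete version of Tanaka's local time argument. Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''=\sqrt N\chi$. Then $|\Gamma'|\le2$, and

$$Y_k:=\int u^2\big[\Gamma(v+w)-\Gamma(v)-\Gamma'(v)w\big]d\bar\mu\in[0,CRN^{-1/2}].$$

For $|w|\le A/\sqrt N$, the bracket is at least $\frac12(1+A)^{-3/2}\sqrt N\chi(v)w^2$. For a large constant $A$, (14), (15) and the moment bound on $w$ give

$$\mathbb E_k\big[w^2\mathbf 1\{|w|\le A/\sqrt N\}\big]\ge\frac1{CN}-\frac{|a^TZ_ka|}{N^2}.$$

Combining this with (23) and (6) yields

$$\mathbb E_kX_k\le CN^{-1/2}\,\mathbb E_kY_k+CN^{-2}. \tag{24}$$

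On a window, the $\Gamma$ terms in $\sum Y_k$ telescope to $O(1)$. The remaining terms are $-\sum\langle\gamma_k,r_ka_k\rangle/N$, where $\gamma_k=\int u^2\Gamma'(v)a\,d\bar\mu$ has norm at most $C$. Their conditional means sum to $O(1)$, and their fluctuations are $o(1)$ by (5). Thus $\sum Y_k\le C$.

For adapted variables $\xi_k\in[0,B]$, both $\exp\big(\sum(\xi_k-2\mathbb E_k\xi_k)/B\big)$ and $\exp\big(\sum(\frac12\mathbb E_k\xi_k-\xi_k)/B\big)$ are supermartingales. So, w.h.p. on all windows, each of $\sum\xi_k$ and $\sum\mathbb E_k\xi_k$ is at most twice the other plus $2B\log^2N$. Applied to $Y_k$, this gives $\sum\mathbb E_kY_k\le C$. Applied to $X_k\le CR^2/N$, together with (24), it gives $\sum X_k\le CN^{-1/2}$.

**Step 3: Extracting the drift.** Since $F$ is quadratic on each half-line,

$$J_{k+1}-J_k=D_0(\psi|v|w)+\tfrac12D_0(\psi\operatorname{sgn}(v)w^2)+O(X_k).$$

Put $\tilde e_k=\sigma_k^2D_0(\psi\operatorname{sgn}v)+2\alpha_kD_0(|u|^3|v|)$. By (12), (13) and (15), the first two terms have conditional mean

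$$N^{-1}\big(\tfrac12\tilde e_k-2\rho_kJ_k+O_\prec(\eta^{3/2})\big).$$

Their martingale parts sum to $o(N^{-1/2})$, exactly as in Step 1. Steps 1 and 2 now give $|\sum\tilde e_k|\le C\sqrt N$ on every window.

Let $s(t)=1+b(t)-\frac4\pi\sqrt{b(t)}$. This function is Lipschitz and at least $1-4/\pi^2$. By (14), $\sigma_k^2=s(k/N)+O(|c_k|)+O_\prec(\eta)$. Also $|\alpha_k|\le C|c_k|$. Hence (12) and (13) give

$$e_k=\frac{\tilde e_k}{s(k/N)}+O(N^{-1/2})+O_\prec(\eta|c_k|).$$

Let $e_k'$ be the sum of the first two terms. Summation by parts gives (21). ∎

### E. Escape, the ODE Limit and Exact Recovery

*Proof of Theorem 1:*

**Step 1: Escape in case (ii).** Fix a small $\theta>0$, and let $n_\theta$ be the first index with $|c_k|\ge\theta$. Apply Propositions 1 and 2 with $\delta=\min(b_0,1)/2$. Before $\min(n_\theta,n^*)$, the process $U_k=\sqrt Nc_k$ obeys

$$U_{k+1}=\Big(1+\frac{\kappa_k}N\Big)U_k+\frac{e_k'+\zeta_k}{\sqrt N},\qquad \kappa_k=\kappa+O\big(e^{-k/N}+c_k^2+N^{-1/3}\big). \tag{25}$$

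Here $\kappa_k$ is known before $a_k$ is drawn, and $\zeta_k=r_ku_k-\mathbb E_kr_ku_k$. For small $\theta$ and a constant $t_0$, we have $\kappa_k\ge\kappa/2$ when $k\ge t_0N$.

The noise satisfies $|\zeta_k|\le2R^2$ and $1/C\le\mathbb E_k\zeta_k^2\le C$. For the lower bound, (14) and the Paley–Zygmund inequality show that $|r_k|\ge1/C$ with conditional probability at least $1/C$. Moreover $\mu(|u|\le s)\le Cs+o(1)$ by Lemma 1, so $\mathbb E_k(r_ku_k)^2\ge1/C$. The mean $\mathbb E_kr_ku_k$ is only $O(\theta)+o(1)$.

Stop at $\min(n_\theta,n^*)$, or just before (21) would fail. Afterward, continue (25) with $\kappa_k=\kappa$, $e_k'=0$ and independent signs $\zeta_k$. The extended process satisfies all the stated bounds surely. W.h.p., it agrees with the algorithm until $\min(n_\theta,NT)$.

Put $\Pi_k=\prod_{i<k}(1+\kappa_i/N)$. For a stopping time $k$ and $l\ge k$,

$$\frac{\Pi_k}{\Pi_l}U_l-U_k=\frac1{\sqrt N}\sum_{i=k}^{l-1}\frac{\Pi_k}{\Pi_{i+1}}(e_i'+\zeta_i). \tag{26}$$

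The weights decay exponentially in $(i-k)/N$ and change by a factor $1+O(1/N)$ per step. By (21) and summation by parts, the $e'$ terms contribute at most $C$. By Doob's inequality, the supremum over $l$ of the absolute value of (26) has second moment at most $C$. Since $U_0=O_P(1)$,

$$\sup_l|U_l|/\Pi_l=O_P(1). \tag{27}$$

For a matching lower bound, fix a large $A$, and let $k_A$ be the first $k\ge t_0N$ with $|U_k|\ge A$. Consider a block of $N$ steps, and let $S=N^{-1/2}\sum\zeta_i$ over the block. If $|U|<A$ throughout the block, then (21) and (25) force $|S|\le C(A+1)$.

The increments of $S$ are uniformly $o(1)$. So for fixed $\vartheta\ge1$ and large $N$, conditionally on the past,

$$e^{\vartheta^2/C}\le\mathbb Ee^{\vartheta S}\le e^{C\vartheta^2}.$$

By the Paley–Zygmund inequality, $S\ge\vartheta/C-1$ with probability at least $\frac14e^{-4C\vartheta^2}$. Choose $\vartheta$ large in terms of $A$. Each block then reaches level $A$ with conditional probability bounded away from zero, so $k_A=O_P(N)$.

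By (26), with probability at least $1-C/A^2$,

$$|U_l|\ge\frac A2\cdot\frac{\Pi_l}{\Pi_{k_A}}\qquad\text{for all }l\ge k_A.$$

Together with (27), this shows that $|U_l|\asymp\Pi_l$ for $l\ge k_A$, outside an event of arbitrarily small probability. Let $n$ be the first time at which $|U_n|\ge\theta\sqrt N$. Then $\Pi_n\asymp\sqrt N$. The exponential growth of $\Pi$ gives $n=O(N\log N)$ and $N^{-2}\sum_{k<n}U_k^2=O(1)$. By (25),

$$\tfrac12\log N+O(1)=\log\Pi_n=\kappa n/N+O(1).$$

Since $1/(2\kappa)=\pi/(8-2\pi)<3$, this time precedes $NT$. Therefore

$$n_\theta=\frac{N\log N}{2\kappa}+O_P(N),\qquad (b_{n_\theta},|c_{n_\theta}|)\to(1,\theta)\ \text{in probability}. \tag{28}$$

**Step 2: The ODE limit on bounded intervals.** Since $|g|\le1$, solutions of (4) satisfy

$$\frac{d}{dt}(b-c^2)=-(b-c^2)+1+c^2-2c\,g(c/\sqrt b)\ge-(b-c^2).$$

A solution that starts with $b>c^2$ thus stays in $\{b-c^2\ge2\delta\}$ on any given bounded interval, for some $\delta>0$.

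The function $g$ is odd and strictly concave on $[0,1]$, with $g(1)=1$ and $g'(0)>1$. For any $c_1<1$, the ratio $G(b,c)/c$ is therefore bounded below by a positive constant on $0<|c|\le c_1$, once $b$ is near one. Hence every such solution with $c(0)\ne0$ converges to $(1,\pm1)$.

Apply Proposition 1 with this $\delta$. By (13), the conditional drift of $c_k$ is $(G(b_k,c_k)+o(1))/N$. Its martingale part is $O_P(\sqrt{T/N})$, uniformly through $n^*$. The function $G$ is Lipschitz on the relevant region. Gronwall's inequality now gives convergence to (4) on bounded intervals, starting from time $0$ in case (i) and from time $n_\theta$ in case (ii).

In case (ii), take $\theta<\bar c(-t_1)$. Since $\bar c$ is strictly increasing, $(k^*-n_\theta)/N$ converges to the time that $\bar c$ needs to pass from $\theta$ to $1/2$. With (28), this proves the formula for $k^*$. It also proves (i) and (ii) on bounded intervals.

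**Step 3: Exact convergence.** We return to the original algorithm and use a supermartingale argument, as in [3], [4]. Suppose that $x^*$ is the nearer solution, and put $h=x_k-x^*$. By (1),

$$d_{k+1}\le d_k-\frac{\langle a_k,h\rangle^2}N+\frac{(|u_k|\operatorname{sgn}v_k-u_k)^2}N.$$

The last numerator is at most $4\langle a_k,h\rangle^2\mathbf 1\{|u_k|\le|\langle a_k,h\rangle|\}$. Split according to whether $|u|\le d_k^{1/3}$. Lemma 1 and Chebyshev's inequality give $\mu(|u|\le|\langle a,h\rangle|)\le Cd_k^{1/3}+o(1)$, uniformly in $h$. By (6) and the Cauchy–Schwarz inequality, for small enough $d'=d'(\epsilon)>0$ and large $N$,

$$\mathbb E_kd_{k+1}\le\Big(1-\frac{1-\epsilon}N\Big)d_k\qquad\text{whenever }d_k\le d'.$$

Thus $e^{(1-\epsilon)l/N}d_{k+l}$, stopped when it first exceeds $d'$, is a nonnegative supermartingale in $l$. If $d_k\le d''$, then with probability at least $1-d''/d'$ it never exceeds $d'$.

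By Step 2, the algorithm w.h.p. reaches any fixed level $d''>0$ within $O(N)$ steps after $k^*$. This proves (iii). Taking first $d'$ and then $d''/d'$ small also extends the convergence in (i) and (ii) to unbounded intervals. ∎

## IV. Conclusions

The Markov property found in [1] comes from rotational invariance, but the resulting ODEs hold far more widely. For a typical real signal and a randomly oriented start, noiseless measurements drawn independently from any law satisfying (2) produce the Gaussian trajectory. They also produce the Gaussian escape time and lead to exact recovery. In particular, an explicit list of $N^2$ sign vectors, sampled with $2\log_2N$ random bits per step, matches a Gaussian stream in these respects. Complex measurements, cyclic row orders and constants $L$ that grow with $N$ are not covered here.
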